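# SEPARATING THE SAMPLE THRESHOLDS OF ISTA AND ADMM BASED UNFOLDED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pu, Eldar and Rodrigues compared sufficient conditions for training unfolded ISTA and ADMM networks. They suggested that, for some sample sizes, only the ISTA training loss can be driven to zero. We prove such a separation for their architectures, with a fixed nonzero initial state. The data are random nonnegative $k$-sparse vectors in $\mathbb R^m$, observed through $n=o(m)$ measurements at bounded signal-to-noise ratio. The sparsity $k\ge2$ and the depth $L$ are fixed, and $m\to\infty$.

With sigmoid activations and any $L\ge3$, the ISTA loss has infimum zero for up to $(L-\frac32-\frac1{k+1}-o(1))m^2/k$ samples. The ADMM loss has positive infimum beyond $(L-2+o(1))m^2/k$ samples. With soft thresholding, $L\in\{2,3\}$ and $n\gg\log^2m$, finite weights fit order $m^2$ samples exactly in ISTA but only order $mn$ in ADMM with a positive dual step, up to a logarithmic factor. With unit dual step, this ratio drops to $O(\log m)$ at $L=4$.

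***Index Terms*—** Algorithm unfolding, sample threshold, memorization capacity, converse bounds

## 1. INTRODUCTION

Unfolding turns an iterative solver for an inverse problem into a trainable network. Two standard examples come from the iterative soft thresholding algorithm (ISTA) [2] and the alternating direction method of multipliers (ADMM) [3]. At equal depth they have the same number of weights.

Building on the Polyak-Łojasiewicz* (PL*) theory of [4], the authors of [1] gave a sample threshold below which gradient descent drives either training loss to zero. Their threshold is larger for ISTA, and their experiments with three-layer sigmoid networks show the same ordering. A comparison of sufficient conditions, however, does not show that ADMM ever fails. The later analysis in [5], surveyed in [6], also gives conditions for success. These arguments need a positive definite tangent kernel, which at fixed depth confines them to $O(m)$ samples for targets in $\mathbb R^m$.

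In this paper we ask how far such thresholds could be raised by any training method, for noisy sparse data with $n=o(m)$ measurements. For sigmoid networks, we prove that the ordering suggested in [1] holds for the infimum of the loss at every fixed depth $L\ge3$. For soft thresholding at depths two and three, we prove a gap of order $m/n$, up to a logarithm, for exact fitting. Section 2 lists the assumptions.

Our results differ from the memorization bounds in [7–10], which treat dense or binary targets in feedforward networks and are tight up to constant or logarithmic factors. Here the width equals the output dimension, and a separation at every depth must waste less than one layer's worth of weights. We borrow several ideas:

- indexing samples by bucket and position, and dividing them among layers [7–9];
- storing logarithmically many bits per weight [11];
- encoding supports by double roots of polynomials [12, 13];
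- repeated hashing [14] and minimum-norm certificates [15].

Section 2 sets up the problem and Section 3 states the thresholds. Section 4 contains the proofs, and Section 5 concludes.

## 2. PROBLEM FORMULATION

The training set consists of $P$ independent pairs with

$$y_p=Ax_p+e_p,\qquad A\in\mathbb R^{n\times m},\quad n<m.\tag{1}$$

The support $S_p$ of $x_p$ is a uniformly random $k$-subset of $\{1,\dots,m\}$. Given $S_p$, the nonzero entries have a density on $(0,1)^k$. The noise $e_p\sim\mathcal N(0,\nu^2I)$, with $\nu>0$, is independent of $x_p$. The experiments of [1] use data of this form. Let $X$ and $Y$ have columns $x_p$ and $y_p$, and let $I_i=\{p:i\in S_p\}$.

Our converse bounds hold for every $A$. Our constructions assume a bounded signal-to-noise ratio:

$$\|Ax\|\le K\nu\sqrt n\quad\text{for all $k$-sparse }x\in[0,1]^m.\tag{2}$$

As in [1], the $l$-th layer of unfolded ISTA is

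$$x^l=\sigma(W_1^ly+W_2^lx^{l-1}),\tag{3}$$

and that of unfolded ADMM is

$$\begin{aligned}x^l&=W_1^ly+W_2^l(z^{l-1}+u^{l-1}),\\ z^l&=\sigma(x^l-u^{l-1}),\\ u^l&=u^{l-1}-\gamma(x^l-z^l).\end{aligned}\tag{4}$$

The activation $\sigma$ is either the sigmoid $1/(1+e^{-t})$ or the soft threshold $\mathcal S_\lambda(t)=\operatorname{sign}(t)\max(|t|-\lambda,0)$. Both networks output $x^L$, and the loss is

$$\mathcal L(\mathbf w)=\frac12\sum_{p=1}^P\|x_p^L-x_p\|^2.\tag{5}$$

We take $u^0=0$ and let $x^0=z^0$ be a fixed nonzero vector, so that $W_2^1$ acts as a bias. Only Theorem 1(a) needs this vector to be nonzero. Apart from $\lambda$ and $\gamma$, the first $l$ layers of either network depend on

$$N_l=lmn+(l-1)m^2+m$$

real parameters. We set $N_0=0$. "With high probability" means with probability tending to one as $m\to\infty$, with $k,L,K$ fixed.

## 3. SAMPLE THRESHOLDS

### 3.1. A separation at every depth

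**Theorem 1:**

**(a)** Let $\sigma$ be the sigmoid, let $k\ge2$, $L\ge3$ and $\varepsilon\in(0,1)$ be fixed, and assume (2). If

$$P\le(1-\varepsilon)\Big(L-\frac32-\frac1{k+1}\Big)\frac{m^2}{k},\tag{6}$$

then $\inf\mathcal L_{\rm ista}=0$ with high probability.

**(b)** Take either activation, any $A$ and any $L\ge2$. If

$$kP>N_{L-1}+k(m+n)+2,\tag{7}$$

then $\inf\mathcal L_{\rm admm}>0$ with probability at least $1-me^{-P/m}$. If $kP>N_L+1$, then $\inf\mathcal L_{\rm ista}>0$ almost surely. These infima are over all weights and all $\lambda,\gamma\ge0$.

Suppose that $n=o(m)$ in the setting of (a), and that $kP/m^2$ converges to a point of the interval

$$\Big(L-2,\ \ L-\frac32-\frac1{k+1}\Big).$$

Then, with high probability, the ISTA loss can be made arbitrarily small, while no initialization, step size or training algorithm makes the ADMM loss tend to zero. The interval has length at least $1/6$. For the values $L=3$ and $k=4$ used in [1], it corresponds to $0.25\,m^2<P<0.325\,m^2$. By (b), the factor in parentheses in (6) cannot be raised above $L-1$.

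### 3.2. Threshold comparison at small depth

Bound (7) says that the last ADMM layer adds almost no capacity. For exact fitting at depth three, the $m^2$ weights of the middle layer do not help either.

**Theorem 2:** Take either activation, any $A$ and any $L\ge2$. If

$$P>N_{L-2}+mn+3m+n+2,\tag{8}$$

then, with probability at least $1-me^{-P/m}$, no choice of weights, $\lambda\ge0$ and $\gamma>0$ gives $\mathcal L_{\rm admm}=0$. For $L=3$ the right side of (8) is $2mn+4m+n+2$.

**Theorem 3:** Let $\sigma=\mathcal S_1$, assume (2), and let $n/\log^2m\to\infty$. There is $c=c(k,K)>0$ such that the following hold with high probability.

**(a)** If $L\ge2$ and $P\le cm^2/\log m$, then $\mathcal L_{\rm ista}(\mathbf w^*)=0$ for some $\mathbf w^*$. Gradient descent started near $\mathbf w^*$, with a sufficiently small step $\eta$, satisfies $\mathcal L(\mathbf w_t)\le(1-\eta\mu)^t\mathcal L(\mathbf w_0)$. The neighborhood, the step bound and $\mu>0$ depend on the data.

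**(b)** If $L\ge2$, $\gamma>0$ and $P\le cmn/\log m$, then $\mathcal L_{\rm admm}$ has a zero.

**(c)** If $L\ge4$, $\gamma=1$ and $P\le cm^2/\log m$, then $\mathcal L_{\rm admm}$ has a zero.

Two consequences follow. First, let $L\in\{2,3\}$ and $10mn\le P\le cm^2/\log m$. Both types of conclusion in [1, Theorem 1], existence of a solution and linear convergence, then hold for ISTA from an open set of initializations. For ADMM with any fixed $\gamma>0$, the loss is bounded away from zero on every bounded set of weights.

Second, the depth restriction is sharp. For $\gamma=1$ and each fixed $L\ge4$, both thresholds lie between $cm^2/\log m$ and $O(m^2)$.

## 4. PROOFS

### 4.1. Converse bounds

We use the following facts about sets definable in the real exponential field, which is o-minimal [16], [17, Chs. 3–4]. Definable maps do not increase dimension. A definable set and its closure have the same dimension. A definable subset of $\mathbb R^d$ of dimension less than $d$ has measure zero. Both networks are definable in their inputs and parameters.

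Given the supports and $Y$, the vector of the $kP$ nonzero entries of $X$ has a density. Moreover, if $P\ge m+n$, then

$$\operatorname{rank}\begin{bmatrix}Y\\X\end{bmatrix}=m+n\tag{9}$$

with probability at least $1-me^{-P/m}$. To see this, select a uniformly random element of each $S_p$. With the stated probability every index is selected. Some $m\times m$ minor of $X$ is then a nonzero polynomial in the nonzero entries, so $X$ has rank $m$ almost surely. Since $Y$ has a density given $X$, (9) follows.

For ADMM, put $v^l=x^l-u^{l-1}$ and $h^l=z^l+u^l$. Then (4) gives

$$h^l=\phi(v^l)+(1-\gamma)u^{l-1},\qquad \phi(t)=(1+\gamma)\sigma(t)-\gamma t.\tag{10}$$

Let $H$ have columns $h_p^{L-1}$, so that the output matrix is $W_1^LY+W_2^LH$.

**Proof of Theorem 1(b).** Fix $Y$ and the supports, and identify subspaces of $\mathbb R^P$ with their orthogonal projectors. Consider the row spaces of $[Y;H]$ that have dimension $m+n$. As the parameters vary, they form a definable set $\mathcal G$ of dimension at most $N_{L-1}+2$.

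Suppose that (9) holds and that a sequence of outputs $X'$ tends to $X$. Eventually $[Y;X']$ has rank $m+n$, and so has the same row space as $[Y;H]$. Hence the row space $E$ of $[Y;X]$ lies in the closure of $\mathcal G$.

Some set of $m+n$ coordinates determines every vector of $E$. Thus $X$ is recovered from $E$ and the $k(m+n)$ nonzero entries in those columns. There are finitely many choices of columns, so $X$ lies in a definable set of dimension at most $N_{L-1}+2+k(m+n)<kP$. This event has probability zero.

For ISTA, the closure of the set of output matrices has dimension at most $N_L+1$, which gives the second claim. ∎

**Proof of Theorem 2.** Say that a list $\Theta$ of real numbers *determines* a number if that number lies in a finite set definable with parameters $\Theta,Y,z^0$. This relation is transitive.

Almost surely, no list of fewer than $kP$ numbers determines all entries of $X$. Indeed, there are countably many defining formulas. Each confines the nonzero entries to a definable set of dimension less than $kP$.

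Suppose that (9) holds and the loss is zero. Then $W_2^L$ is invertible, so

$$H=BX+CY\quad\text{with $B$ invertible}.\tag{11}$$

The point of the proof is that only $m$ entries of $B$ matter. Let $j(i)$ be the first row in which column $i$ of $B$ is nonzero, and let $b_i=B_{j(i),i}$. For each sample define

$$j_p=\min_{i\in S_p}j(i),\qquad \beta_p=\sum_{i\in S_p:\ j(i)=j_p}b_ix_{ip}.$$

Then

$$(BX)_{jp}=0\ \text{ for }j<j_p,\qquad (BX)_{j_p,p}=\beta_p.\tag{12}$$

Each coordinate of $v_p^{L-1}$ is a linear function, the same for all $p$, of

$$f_p=(y_p,h_p^{L-2},u_p^{L-2})\in\mathbb R^{2m+n}.$$

Order the samples so that $j_p$ is nonincreasing. Call $p$ a *pivot* if $f_p$ is outside the span of its predecessors. There are at most $2m+n$ pivots.

Let $\Theta$ consist of the $N_{L-2}$ parameters of the first $L-2$ layers, the numbers $\lambda,\gamma,b_1,\dots,b_m$, the entries of $C$, and $\beta_q$ for every pivot $q$. Its length is at most the right side of (8), and it determines every $f_p$.

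We claim that $\Theta$ determines every $\beta_p$. Let $p$ be a non-pivot and put $j=j_p$. We have $f_p=\sum_q\alpha_qf_q$, summed over earlier pivots, with unique coefficients that $\Theta$ determines. Each such pivot has $j_q\ge j$. By (11) and (12), $\Theta$ determines $H_{jq}$, and by (10) it determines $\phi(v_{jq}^{L-1})$.

For $\gamma>0$, the function $\phi$ is finite-to-one. With soft thresholding its slopes are $1$ and $-\gamma$, and with the sigmoid its derivative has at most two zeros. So $\Theta$ determines each $v_{jq}^{L-1}$. It therefore determines $v_{jp}^{L-1}=\sum_q\alpha_qv_{jq}^{L-1}$, then $H_{jp}$, and finally $\beta_p=H_{jp}-(CY)_{jp}$. This proves the claim.

Each $\beta_p$ is a nonzero linear form in the $k$ nonzero entries of $x_p$. Appending $k-1$ suitable entries per sample to $\Theta$ thus determines $X$. Under (8), the resulting list has fewer than $kP$ numbers, which almost surely cannot happen. ∎

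### 4.2. Proof of Theorem 1(a)

We may assume that $P$ is the integer part of the right side of (6), which equals

$$(1-\varepsilon)\Big(\frac{L-3}{k}+\frac1{k+1}+\frac1{2k}\Big)m^2.$$

Layers $2,\dots,L-2$ will spend $k$ weights per sample, layer $L-1$ will spend $k+1$, and layer $L$ will spend $2k$. The saving in layer $L-1$ produces the separation: spending $2k$ there would only match the ADMM upper bound.

Call a finite list of vectors in $\mathbb R^P$ *attainable at layer $l$* if, for every tolerance, some choice of the first $l$ layers puts all of them within that tolerance of the row space of $[Y;X^l]$. Here $X^l$ has columns $x^l_p$. Attainability is preserved by linear combinations and by limits. If $f_1,\dots,f_m$ are attainable at layer $l-1$, then $\sigma(f_1),\dots,\sigma(f_m)$ are attainable at layer $l$. We may therefore take limits one after another.

Put $\ell_{ip}=\sigma^{-1}(x_{ip})$ for $i\in S_p$, and fix any $T>\max|\ell_{ip}|$. Since $T$ can be arbitrarily large, it suffices to attain at layer $L-1$ vectors $G_1,\dots,G_m$ with

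$$G_i(p)=\ell_{ip}\quad(i\in S_p),\qquad G_i(p)\le-T\quad(i\notin S_p).\tag{13}$$

Throughout, $\xi_i=i/m$.

**Step 1: dividing the samples.** Let $t_p$ be the first coordinate of $y_p/\nu$. By (2), all $|t_p|\le(K+1)\sqrt m$ with high probability. Cut the line into *cells* of length $\Delta=m^{-1/4}$, and split each cell into two *half-cells*. Only $O(m^{3/4})$ cells meet the range of the data. Almost surely the $t_p$ are distinct and avoid all endpoints.

Color the cells periodically with $Z=\lceil m^{1/8}\rceil$ colors. Given $x_p$, the variable $t_p$ is Gaussian with unit variance. Its cell probabilities form a unimodal sequence bounded by $\Delta$. Each color therefore has probability $1/Z+O(\Delta)=(1+o(1))/Z$.

By Chernoff's bound, with high probability each color contains $(1+o(1))P/Z$ samples, and at most $s=(1+o(1))kP/(mZ)$ members of any $I_i$. Group the colors into regions $R_2,\dots,R_L$ with sample counts

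$$|R_l|=(1-\varepsilon+o(1))\,m^2\times\begin{cases}1/k,&l\le L-2,\\ 1/(k+1),&l=L-1,\\ 1/(2k),&l=L.\end{cases}$$

Put $R_1=\emptyset$ and $d=2s+1=o(m)$.

Each hidden layer has $m'=\lfloor(1-\varepsilon/4)m\rfloor$ *main* neurons and $o(m)$ *auxiliary* neurons. For $2\le l\le L-1$ we will cut $R_l$ into at most $m'$ *buckets*. A bucket is a run of consecutive samples, in the order of $t$, within one half-cell.

**Step 2: the building blocks.** Every neuron has access to $t$ and to a constant. The constant comes from $x^0$ in the first layer, and from a constant neuron afterwards. One neuron thus attains any step function of $t$ whose jump avoids the samples. In every hidden layer we use auxiliary neurons to attain the indicators of all half-cells, the vectors $\sigma(t-a)$ for $a=1,\dots,d$, and, for any desired $\Omega$,

$$\tau_\Omega=\sum_c e^{\Omega\Delta/2}\big(\sigma(\Omega(t-c))-\mathbf 1[t>c]\big).$$

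The sum is over the centers of the occupied cells outside $R_L$. As $\Omega\to\infty$, each term is asymptotic to $-\operatorname{sign}(t-c)e^{\Omega(\Delta/2-|t-c|)}$. Hence $\tau_\Omega\to0$ on $R_L$. Within any other half-cell, its increments between consecutive samples tend to $+\infty$.

*Masking.* Let $f$ be attainable at layer $l-1\ge1$, and let $R$ be a union of half-cells. Sending the bias outside $R$ to $-\infty$ attains $\sigma(1\pm\delta f)\mathbf 1_R$ at layer $l$. Since $\sigma'(1)$ and $\sigma''(1)$ are nonzero, difference quotients in $\delta$ attain $f\mathbf 1_R$ and $f^2\mathbf 1_R$ with $O(1)$ neurons. Products follow by polarization.

*Switching.* Let $2\le l\le L-1$. Suppose that, for each bucket $B$ of $R_l$, layer $l-1$ attains a vector $\chi_B$ equal to $\mathbf 1_B$ outside $R_{l-1}$. Give a main neuron of layer $l$ the input

$$t+\tau_\Omega+\sum_Bw_B\chi_B+\sum_Jw_J\mathbf 1_J,$$

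where $J$ runs over the half-cells outside $R_l$. Let $\Omega\to\infty$, with coefficients depending on $\Omega$. We can prescribe the limiting output independently on the following pieces.

- On each bucket of $R_l$, the neuron is either zero or *switches* at a chosen sample. This means that it is $0$ before that sample, any chosen $\theta\in(0,1)$ at it, and $1$ after it.
- If $l\le L-2$, then on each half-cell of $R_{l+1}$ it is zero or any chosen upward step.
- If $l=L-1$, then on each color of $R_L$ it is zero or any chosen $\sigma(t-a)$.
- It is zero on all other regions.

For $l\le L-2$, assign one main neuron to each bucket of $R_{l+1}$. On $R_{l+1}$, let it equal one from the start of that bucket to the end of its half-cell, and zero elsewhere. Differences of these outputs supply the vectors $\chi_B$ needed by layer $l+1$. In layer 1, ordinary step functions do the same for $R_2$. By induction, switching is available in all layers $2,\dots,L-1$.

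**Step 3: the regions $R_l$ with $2\le l\le L-2$.** Use buckets of $\lfloor(1-\varepsilon/2)m/k\rfloor$ samples, allowing a shorter one at the end of each half-cell. There are at most $(1-\varepsilon/2+o(1))m\le m'$ buckets.

For $r=1,\dots,k$, let a main neuron $h_{r,q}$ of layer $l$ switch at the $q$-th sample of every bucket that has one. At that sample, $\sum_{q'}(-1)^{q'-1}h_{r,q'}$ equals $\theta$ if $q$ is odd and $1-\theta$ if $q$ is even. After an affine rescaling, we can store $k$ arbitrary real numbers per sample of $R_l$.

Store the $k$ nonleading coefficients of

$$\pi_p(\xi)=\Lambda_0\prod_{i\in S_p}(\xi-\xi_i)+\psi_p(\xi),$$

where $\deg\psi_p<k$ and $\psi_p(\xi_i)=\sqrt{T-\ell_{ip}}$ for $i\in S_p$. For a large common $\Lambda_0$, the numbers $T-\pi_p(\xi_i)^2$ satisfy (13).

Carry the stored coefficients forward by masking, and form their masked monomials of degree at most two in layer $L-1$. This takes $O(1)$ auxiliary neurons per layer. It attains vectors $G_i^{(l)}$ that satisfy (13) on $R_l$ and vanish elsewhere.

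**Step 4: the region $R_L$.** From now on, $h_j$ denotes the $j$-th main neuron of layer $L-1$. Assign one such neuron to each pair consisting of a color of $R_L$ and an index $a\le d$. This uses $(1-\varepsilon+o(1))m\le m'$ neurons. Let it equal $\sigma(t-a)$ on its color and zero on the rest of $R_L$. The other main neurons vanish on $R_L$.

By partial fractions, the functions $\sigma(t-a)$ span all functions

$$\frac{e^t\,g(e^t)}{\prod_{a=1}^d(e^t+e^a)},\qquad \deg g\le2s.$$

For each $i$ and each color, choose $g$ to produce the values $\ell_{ip}$ at the at most $s$ members of $I_i$ of that color. Then subtract a large multiple of $\prod_p(e^t-e^{t_p})^2$ from $g(e^t)$, the product being over those members. We obtain vectors

$$E_i=\sum_jU_{ij}h_j$$

that satisfy (13) on $R_L$ and vanish on $R_2,\dots,R_{L-2}$. Fix the coefficients $U_{ij}$. The values of the $h_j$ on $R_{L-1}$ are still free.

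**Step 5: rounding $k-1$ coefficients on $R_{L-1}$.** For each $p\in R_{L-1}$ we seek a monic polynomial $F_p$ of degree $2k$ with

$$F_p(\xi_i)=0\quad(i\in S_p),\qquad F_p(\xi_i)>0\quad(i\notin S_p).\tag{14}$$

Its $k+1$ lowest coefficients will be stored in switching values. Its coefficients of $\xi^{k+1},\dots,\xi^{2k-1}$, which we call *high*, will be stored in the choice of which neurons switch.

Fix a small constant $\zeta>0$. Call a sample *clustered* if two elements of its support differ by less than $\zeta m$. With high probability, at most $2k^2\zeta P$ samples are clustered.

For an unclustered sample, put $\pi=\prod_{i\in S_p}(\xi-\xi_i)$. Then $|\pi(\xi_i)|\ge(\zeta/2)^{k-1}/m$ for $i\notin S_p$. For $\deg\psi<k$, the map from $\psi$ to the coefficients of $\xi^k,\dots,\xi^{2k-1}$ in $\pi\psi$ is triangular, with unit diagonal and entries at most $2^k$ in modulus. We can therefore round the high coefficients of $\pi^2$ to multiples of $\delta/m$ by adding $\pi\psi$, where $|\psi|\le C_k\delta/m$ on $[0,1]$.

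For a small constant $\delta=\delta(k,\zeta)$, the polynomial $F_p^0=\pi(\pi+\psi)$ satisfies (14). Its high coefficients are $(\delta/m)g_p$, with $g_p\in\mathbb Z^{k-1}$ and $\|g_p\|_\infty=O(m)$. For a clustered sample, take $F_p^0=\pi^2$.

Let $b=\lfloor(1-\varepsilon/2)m/(k+1)\rfloor$ and $M=\lceil1/\zeta\rceil$. End a bucket of $R_{L-1}$ when it has $b$ samples, when it has $\lceil\sqrt\zeta\,b\rceil$ clustered samples, or when its half-cell ends. This gives at most $(1-\varepsilon/2+O(\sqrt\zeta)+o(1))m$ buckets, which is at most $m'$ for small $\zeta$.

Number the samples of a bucket $q=1,2,\dots$. Call $q$ *exceptional* if it is clustered or divisible by $M$. Define $c_0=0$ and

$$c_q=\begin{cases}0,&q\text{ exceptional},\\ 2g_q-c_{q-1},&\text{otherwise}.\end{cases}$$

Then $\|c_q\|_\infty=O(m)$, and $(c_{q-1}+c_q)/2=g_q$ at every nonexceptional sample. For a suitable integer $Q=\Theta(m^{1/k})$, common to all buckets, expand

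$$c_q-c_{q-1}=\sum_{r=0}^{k-1}Q^rd_{q,r},\qquad d_{q,r}\in\{-Q,\dots,Q\}^{k-1}.$$

Set $d_{q,k}=0$, $\mu_r=Q^r$ for $r<k$, and $\mu_k=-\sum_{r<k}Q^r$. For every $\rho_q\in\mathbb Z^{k-1}$,

$$c_q-c_{q-1}=\sum_{r=0}^k\mu_r(d_{q,r}+\rho_q).\tag{15}$$

**Step 6: assigning the neurons.** A *type* is a triple $(r,\pm,D)$, with $0\le r\le k$ and $D\in\{-(M+1)Q,\dots,(M+1)Q\}^{k-1}$. For each $r$, sample $q$ requests one neuron of type $(r,(-1)^{q-1},d_{q,r}+\rho_q)$. The shifts $\rho_q$ let a single stock of neurons serve every bucket.

Draw the $\rho_q$ independently and uniformly from $\{-MQ,\dots,MQ\}^{k-1}$. In one bucket, the number of requests for a given type is a sum of independent Bernoulli variables with mean at most

$$\bar n=\frac{\lceil b/2\rceil}{(2MQ+1)^{k-1}}=\Theta(m^{1/k}).$$

There are $O(m)$ types. By Chernoff's bound, each bucket admits a choice of shifts for which no type is requested more than $(1+\zeta)\bar n$ times. Provide $\lfloor(1+\zeta)\bar n\rfloor$ main neurons of each type. Their total number is at most

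$$(1+\zeta)(1+1/M)^{k-1}(k+1)(b+1).$$

For each $r=k+1,\dots,2k-1$, an exceptional sample also requests one neuron of each of two additional types $(r,+)$ and $(r,-)$. A stock of $O(\sqrt\zeta\,m)$ neurons covers these requests in every bucket. For small $\zeta$, the whole stock has at most $m'$ neurons.

In each bucket, meet the requests with distinct neurons, and let each switch at the sample that requested it. Unused neurons are zero on that bucket.

**Step 7: reading out $F_p$.** For $D\in\mathbb Z^{k-1}$, write $[D]=(\delta/m)\sum_{a=1}^{k-1}D_a\xi^{k+a}$. Attach to neuron $j$ the polynomial

$$\kappa_j=\begin{cases}\pm\Lambda_1\xi^r+\mu_r[D],&\text{type }(r,\pm,D),\\ \pm\Lambda_1\xi^r,&\text{type }(r,\pm),\end{cases}$$

and put $\kappa_j=0$ if it has no type. On $R_{L-1}$ define

$$F_p=\xi^{2k}-\frac{\Lambda_1}2\sum_{r=0}^k\xi^r+\sum_j\kappa_jh_j(p).$$

The coefficients of $F\mathbf 1_{R_{L-1}}$ are attainable at layer $L-1$. Indeed, outside $R_{L-1}$ the sum $\sum_j\kappa_jh_j$ is nonzero only on $R_L$. On each color there, its $2k$ coefficients are combinations of the vectors $\sigma(t-a)$, which layer $L-2$ attains. We cancel them by masking, using $O(Z)$ auxiliary neurons.

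Let $p$ be the $q$-th sample of its bucket. For $r\le k$, give the neuron switching at $p$ the value $\frac12+(-1)^{q-1}a_r/\Lambda_1$. Because the signs alternate, the coefficient of $\xi^r$ in $F_p$ is exactly $a_r$. If $p$ is exceptional, give its additional neurons $(r,+)$ and $(r,-)$ the values $\frac12+a_r/\Lambda_1$ and $\frac12$. They contribute $a_r\xi^r$ at $p$ and cancel at later samples.

The map $a\mapsto F_p$ is affine and does not involve the switching values at other samples. By (15), as $\Lambda_1\to\infty$ it converges to

$$a\longmapsto\xi^{2k}+\tfrac12[c_{q-1}+c_q]+\sum_ra_r\xi^r.$$

Here $r$ runs up to $k$ for nonexceptional samples and up to $2k-1$ for exceptional ones.

The limiting map takes the value $F_p^0$. Its composition with evaluation at the points $\xi_i$, $i\in S_p$, is onto $\mathbb R^k$. A solution of a surjective linear system persists under small perturbations of the system, as do strict inequalities. Hence, for a large common $\Lambda_1$, we obtain (14) exactly, with all switching values in $(0,1)$ and with the evaluation map still onto. Fix this $\Lambda_1$.

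Finally, set

$$G_i=\sum_{l=2}^{L-2}G_i^{(l)}+E_i-\Lambda_2F(\xi_i)\mathbf 1_{R_{L-1}}.$$

Outside $R_{L-1}$, (13) holds by Steps 3 and 4. For $p\in R_{L-1}$, the required equalities are

$$F_p(\xi_i)=\frac{E_i(p)-\ell_{ip}}{\Lambda_2},\qquad i\in S_p.$$

Since $E_i(p)$ is affine in the switching values at $p$, this is an $O(1/\Lambda_2)$ perturbation of the surjective system just solved. It has a solution within $O(1/\Lambda_2)$ of the previous one. For $i\notin S_p$, the value $F_p(\xi_i)$ stays bounded away from zero and $E_i(p)$ stays bounded. Thus $G_i(p)\le-T$ for large $\Lambda_2$, which proves (13). ∎

### 4.3. Proof of Theorem 3

Initial layers with zero weights produce zero states, so it suffices to treat the smallest depth in each part. Rescale the inputs by $1/(\nu\sqrt n)$. By (2), Gaussian norm bounds and a union bound, with high probability

$$\tfrac12\le\|y_p\|\le K+2,\qquad \|y_p\pm y_q\|\ge\tfrac12\quad(p\ne q).\tag{16}$$

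By Chernoff's bound, we may also assume that all $|I_i|\le s$, where $s=\lceil2kcm/\log m\rceil$ in (a) and (c), and $s=\lceil2kcn/\log m\rceil$ in (b).

**(a)** Put $\Delta=1/(600s)$, $B=\lceil3(K+2)/\Delta\rceil+1$ and $r=\lceil800\log m\rceil$. For small $c$ we have $rB\le m$.

In each of $r$ independent rounds, draw $g\sim\mathcal N(0,I_n)$ and put $t=\langle g,y\rangle$. Use $B$ first-layer neurons to compute $\mathcal S_1(t/(b\Delta))$ for $b=1,\dots,B$. For $2\le b<B$, their span contains

$$\psi_b(t)=\frac{\mathcal S_{(b-1)\Delta}(t)-2\mathcal S_{b\Delta}(t)+\mathcal S_{(b+1)\Delta}(t)}{\Delta}=\operatorname{sign}(t)\Big(1-\Big|\frac{|t|}{\Delta}-b\Big|\Big)_+.$$

Call a round *good* for $(i,q)$ if $2\Delta\le|t_q|\le(B-1)\Delta$ and $\big||t_q|-|t_p|\big|\ge2\Delta$ for all $p\in I_i\setminus\{q\}$. By (16), a round is bad with probability at most $7(s+1)\Delta+0.003<1/20$. By Hoeffding's inequality and a union bound, we can fix the directions so that every pair $(i,q)$ has at most $r/10$ bad rounds. We may also require that no first-layer input equals $\pm1$.

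For $p\in I_i$, let $\theta_{ip}(y)$ be the average of $\psi_b(t)/\psi_b(t_p)$ over the rounds good for $(i,p)$. In each round, $b$ is an integer nearest to $|t_p|/\Delta$, so $|\psi_b(t_p)|\ge1/2$. Then $\theta_{ip}(y_p)=1$, and $\theta_{ip}$ vanishes at the other samples of $I_i$.

Let $q\notin I_i$. Rounds good for $(i,q)$ contribute nothing to any $\theta_{ip}(y_q)$. In any other round, the contributing samples $p$ use distinct indices $b$, and $\sum_b|\psi_b|\le1$. Hence

$$\sum_{p\in I_i}|\theta_{ip}(y_q)|\le\frac r{10}\cdot\frac2{0.9r}=\frac29.$$

Give output neuron $i$ the input $\sum_{p\in I_i}(1+x_{ip})\theta_{ip}$. This equals $1+x_{ip}$ on $I_i$ and has modulus at most $4/9$ on the other samples. The loss at these weights $\mathbf w^*$ is zero.

No neuron input equals $\pm1$. So near $\mathbf w^*$ the outputs with $i\notin S_p$ vanish identically, and the other $kP$ outputs are polynomials in $\mathbf w$. Their Jacobian is onto, because $\theta_{ip}$ adjusts each one separately. Thus $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ on a ball around $\mathbf w^*$, for some $\mu>0$.

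The usual PL* argument [4] now applies. For small $\eta$, a step from the concentric ball of half the radius lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. This gives the stated contraction and

$$\|\mathbf w_{t+1}-\mathbf w_t\|\le\sqrt{8/\mu}\,\Big(\sqrt{\mathcal L(\mathbf w_t)}-\sqrt{\mathcal L(\mathbf w_{t+1})}\Big).$$

Summing shows that the iterates stay in the smaller ball when $\mathbf w_0$ is close enough to $\mathbf w^*$.

**(b)** Condition on $X$ and fix $i$. Let $V$ be the orthogonal complement of $\{Ax_p:p\in I_i\}$, so that $\dim V\ge n-s=(1-o(1))n$. The projections onto $V$ of the $y_p$, $p\in I_i$, are independent $\mathcal N(0,I_V/n)$ vectors. With probability $1-e^{-\Omega(n)}$, their matrix has smallest singular value at least $1/2$.

Let $w_i\in V$ be the minimum-norm solution of $\langle w_i,y_p\rangle=1+x_{ip}$ for $p\in I_i$. Then $\|w_i\|\le4\sqrt s$. If $I_i$ is nonempty, the direction of $w_i$ is uniform in $V$ and independent of the other samples. With high probability, for all $i$ and all $q\notin I_i$,

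$$|\langle w_i,y_q\rangle|\le C(K+2)\sqrt{s\log m/n}<1,$$

where $C$ is an absolute constant and $c$ is small.

Take the $w_i$ as the rows of $W_1^1$ and set $W_2^1=0$, so that $z_p^1=x_p$. By (10), $z^1=(h^1+\gamma W_1^1y)/(1+\gamma)$. The second layer can therefore output $z^1$.

**(c)** With $W_2^1=0$, both $z^1$ and $u^1$ are linear functions of $(y,h^1)$. Hence $v^2=x^2-u^1$ can be any linear function of $(y,z^1)$, and the construction in (a) gives $z_p^2=x_p$.

Take $W_1^3=0$ and $W_2^3=I$. Then $v_p^3=x_p\in[0,1]^m$, so (10) with $\gamma=1$ gives $h_p^3=-x_p$. The choice $W_1^4=0$, $W_2^4=-I$ outputs $x_p$. ∎

## 5. CONCLUSION

For noisy sparse data with $n=o(m)$, and under the assumptions of Section 2, the ordering suggested in [1] is a property of the two architectures. With sigmoid activations and $k\ge2$, it holds for the infimum of the loss at every fixed depth $L\ge3$, over a range of order $m^2$ sample sizes. With soft thresholding and $n\gg\log^2m$, the exact-fitting thresholds at depths two and three differ by a factor $m/n$, up to a logarithm. For $\gamma=1$, a fourth layer reduces this factor to $O(\log m)$.

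The ADMM bounds concern the output $x^L$ used in [1], and do not cover a network that outputs $z^L$. The separations are asymptotic and do not predict the numerical thresholds observed in [1] at $m=200$. Two questions remain open: whether gradient descent from a random initialization reaches the ISTA thresholds proved here, and whether diverging weights let the three-layer ADMM loss tend to zero between the bounds (8) and (7).
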